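\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\itv}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lh}{\widehat{\lambda}}
\newcommand{\ii}{{\sf i}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\diag}{\operatorname{diag}}
\title{Accuracy limits of verified block diagonalization\\ for the matrix gamma function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Miyajima's algorithms enclose the matrix gamma function through a verified block diagonalization whose interval blocks are centered at Jordan matrices.
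We determine how accurate this approach can be near a Jordan block.
Suppose that scalar function values are enclosed with radius at least $u$, all other operations are exact, and the clusters, bases and Jordan structures are chosen optimally.
Fix $n$, let $u \to 0$, and take the worst case over a small neighborhood of the $n \times n$ Jordan block with eigenvalue $2$.
If the blocks are enclosed by normwise bounds, then the radius of the result has exact order $u^{1/\beta_n}$, where $\beta_n \sim e^2(n-1)!/2^{n-1}$.
If the range of the function over each interval block may be enclosed by any interval matrix, then the exact order is $u^{1/\alpha_n}$, where $\alpha_n \sim (1+1/\sqrt2)^n/2$.
The required precision thus grows factorially or exponentially with $n$, although the problem is well conditioned.
For Miyajima's algorithms we also obtain explicit constants.
On an $8 \times 8$ bidiagonal matrix with double precision entries, they cannot return a radius below $2 \times 10^{-4}$ unless $u < 2^{-1161}$.
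\end{abstract}

\section{Introduction}\label{sec:I}
Let $A \in \mathbb{C}^{n \times n}$ have no eigenvalue in $\{0,-1,-2,\dots\}$.
Then $\Gamma(A)$ is defined as a primary matrix function \cite{H08}, and it can be approximated by the methods in \cite{CS}.
Miyajima \cite{M20} gave two algorithms which return an interval matrix containing $\Gamma(A)$.
Both start from a verified block diagonalization (VBD)
$$
A = W\diag(P_1,\dots,P_q)W^{-1}, \qquad |P_j - (\lh_jI + M_j)| \le R_j,
$$
obtained by the methods in \cite{M14}.
The matrix $M_j$ is zero in the first algorithm, and a nilpotent Jordan matrix in the second.
A normwise perturbation bound around $\lh_jI + M_j$ encloses $\Gamma(P_j)$, and the enclosures are transformed back by $W$.
The same framework is proposed there for other matrix functions.

The second algorithm gave small radii for the defective and nearly defective matrices in \cite[Examples~2--4]{M20}, but lost most digits for the Frank matrix of order $11$.
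One may hope to remove such losses by better clustering, a better Jordan decomposition, sharper perturbation bounds, or a moderate increase of the precision.

This paper determines how much these measures can achieve.
We use a model, stated in Definition~\ref{df:E}, in which the VBD is chosen freely and $W$ is known and applied exactly.
The only loss imposed by the arithmetic is that scalar values of $\Gamma$ are enclosed with radius at least $u$.
Define
\begin{equation}\label{eq:ab}
\beta_n := \frac{(n-1)!}{2^{n-1}}\sum_{k=0}^{n-1}\frac{2^k}{k!}, \qquad
\alpha_n := \frac{(1+1/\sqrt2)^n + (1-1/\sqrt2)^n}{2}.
\end{equation}
We prove the following, where orders refer to fixed $n \ge 2$ and $u \to 0$.
\begin{itemize}
\item With normwise bounds for the blocks, the worst case of the optimal radius near the Jordan block with eigenvalue $2$ has exact order $u^{1/\beta_n}$ (Theorem~\ref{th:N}).
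\item The same lower bound holds, with explicit constants, for the algorithms in \cite{M20} including their argument reductions (ARs) (Theorem~\ref{th:M}).
\item With arbitrary enclosures of the range of $\Gamma$ over each interval block, the exact order in the same neighborhood is $u^{1/\alpha_n}$ (Theorem~\ref{th:E}).
\item If bounded nilpotent $M_j$ of any form are admitted, then the normwise exponent remains factorial.
Over all $A$ with $\norm{A}_\infty \le 4$ and eigenvalues within $1/2$ of $2$, it lies between $\beta_n$ and $e(n-1)!$ (Theorem~\ref{th:T}).
\end{itemize}
For instance, $\beta_{10} = 5236.75$, so that for $n = 10$ each further correct bit asymptotically costs more than five thousand bits of precision in the worst case.
The lower bounds apply in particular to floating point implementations.
The upper bounds are existence statements within the model, and show that its exponents are sharp.

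The hard matrices have nested clusters of eigenvalues.
Keeping a cluster in one block costs the square of its diameter, multiplied by the norm of its spectral projector.
Removing the outermost eigenvalue decreases the first factor and increases the second.
We choose the scales so that these effects cancel at every level, until a single eigenvalue with a huge projector is left.

The conflict between merging and separating close eigenvalues is classical \cite{MV}.
Demmel \cite{De} related the conditioning of block diagonalization to spectral projectors, and Gu \cite{G} showed that finding a well conditioned block diagonalization is NP-hard.
Trojanowski and Wojtylak \cite{TW} study which Jordan block sizes are attainable with a given condition number and residual.
Frommer and Hashemi \cite{FH} compare enclosures for the matrix exponential based on decompositions with other approaches.
The closest quantitative results known to us concern the approximate diagonalization of Davies \cite{Da}.
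Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} proved that, for $\norm{A}_2 \le 1$, there is a perturbation $E$ such that $\kappa u + \norm{E}_2 \le c_n\sqrt{u}$, where $\kappa$ is the eigenvector condition number of $A+E$.
They also showed that a Jordan block makes the exponent $1/2$ nearly optimal for large $n$.
That exponent does not deteriorate with $n$.
A VBD, in contrast, is tied to the invariant subspaces of $A$ itself.
We know of no earlier lower bound for the radii obtainable from it.

Section~\ref{sec:P} collects notation and three lemmas.
Section~\ref{sec:V} formulates the model and gives the constructions.
Sections~\ref{sec:N} and \ref{sec:E} treat normwise and arbitrary bounds, respectively.
Section~\ref{sec:X} contains examples, and Section~\ref{sec:C} discusses extensions and an open question.

\section{Preliminaries}\label{sec:P}
Throughout, $n \ge 2$ and $\ii := \sqrt{-1}$.
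Absolute values and inequalities of matrices are entrywise.
Let $\itv{C}{R} := \{X : |X - C| \le R\}$ and $\rad\itv{C}{R} := R$.
Denote the spectrum of $X$ by $\mu(X)$, the $p \times p$ upper shift matrix by $N_p$, the $p \times p$ matrix of ones by $E_p$, and the last column of $I_n$ by $e_n$.
A norm without subscript is the induced $\infty$-norm, so that $\norm{wy} = \norm{w}\norm{y}$ for a column $w$ and a row $y$.
For a polynomial $f$, let $\norm{f}$ be the largest modulus of its coefficients.
We write $x \lesssim y$ if $x \le Cy$ with $C$ depending only on $n$, and $x \asymp y$ if $x \lesssim y \lesssim x$.

For $F \in \mathbb{C}^{p \times p}$ with eigenvalues $z_1,\dots,z_p$, define
$$
V(F) := \tr(F^2) - \frac{(\tr F)^2}{p} = \sum_{l=1}^p\Big(z_l - \frac{\tr F}{p}\Big)^2 = \frac1p\sum_{l<m}(z_l - z_m)^2.
$$
This quantity bounds the distance from $F$ to a matrix having only one eigenvalue.
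\begin{lemma}\label{lm:V}
Let $F = \lambda I_p + M + Q$, where $M$ is nilpotent, and $\nu \in \{1,\infty\}$.
Then
$$
|V(F)| \le 2|\tr(MQ)| + 2p\norm{Q}_\nu^2 \le 2p\norm{Q}_\nu(\norm{M}_\nu + \norm{Q}_\nu).
$$
\end{lemma}
\begin{proof}
From $\tr M = \tr(M^2) = 0$, we have $V(F) = V(M+Q) = 2\tr(MQ) + \tr(Q^2) - (\tr Q)^2/p$.
It remains to use $|\tr X| \le p\norm{X}_\nu$.
\end{proof}

All exponents in this paper come from one recurrence, with three choices of parameters:
$$
{\rm (N)}\ \ s = 2,\ h_k = k; \qquad {\rm (E)}\ \ s = 2,\ h_k = \min(k,2); \qquad {\rm (T)}\ \ s = 1,\ h_k = k.
$$
\begin{lemma}\label{lm:R}
Define $\theta_{n+1} := 0$,
\begin{equation}\label{eq:rec}
s\theta_k := 1 + (h_k - 1)\theta_{k+1} + \sum_{l=k+1}^n\theta_l, \quad k = n,\dots,1,
\end{equation}
and $\Theta := s\theta_1 = 1 + \sum_{l=2}^n\theta_l$.
Then $\theta_k - \theta_{k+1} \ge 1/2$ for $k = 2,\dots,n$.
Moreover, $\Theta$ equals $\beta_n$, $\alpha_n$ and $\lfloor e(n-1)!\rfloor$ in the cases {\rm (N)}, {\rm (E)} and {\rm (T)}, respectively.
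\end{lemma}
\begin{proof}
Consider first $h_k = k$.
Subtracting consecutive equations gives $s(\theta_{k-1} - \theta_k) = (k-1)(\theta_k - \theta_{k+1})$.
Hence $\theta_k - \theta_{k+1} = s^{-1}\prod_{l=k}^{n-1}(l/s)$, which is at least $1/2$ for $k \ge 2$.
Summation yields $\Theta = (n-1)!\,s^{1-n}\sum_{k=0}^{n-1}s^k/k!$, as required.

Consider next (E).
We have $\theta_n = 1/2$ and $2(\theta_{k-1} - \theta_k) = 2\theta_k - \theta_{k+1} \ge 2(\theta_k - \theta_{k+1})$ for $3 \le k \le n$, which proves the inequality.
Let $b_m := 1 + \sum_{l=n+2-m}^{n}\theta_l$.
Then $b_0 = b_1 = 1$, $b_n = \Theta$, and (\ref{eq:rec}) reads $b_{m+1} = 2b_m - b_{m-1}/2$ for $1 \le m < n$.
The characteristic roots are $1 \pm 1/\sqrt2$, so that $b_n = \alpha_n$.
\end{proof}

Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $A$, counted with multiplicity.
To a cluster $S \subseteq \{1,\dots,n\}$ we attach its size $p := |S|$, its mean $\overline{\zeta} := p^{-1}\sum_{l \in S}\zeta_l$, and
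$$
\varepsilon := \max_{l,m \in S}|\zeta_l - \zeta_m|, \quad g := \min_{l \notin S}g_l, \quad D := \prod_{l \notin S}g_l^{-1}, \quad \mbox{where} \quad g_l := \min_{m \in S}|\zeta_l - \zeta_m|.
$$
If $p = n$, then we set $g = D = 1$.
When $g > 0$, let $\Pi$ be the spectral projector of $A$ belonging to $S$.

The upper bounds will use the clusters in Lemma~\ref{lm:C}.
They are connected components as in the Schur--Parlett algorithm \cite{DH}, but the threshold changes from cluster to cluster.
\begin{lemma}\label{lm:C}
Let $\norm{A} \le 4$, $\mu(A) \subseteq \itv{2}{1/2}$ and $\eta \in (0,1]$.
In each of the cases {\rm (N)}, {\rm (E)} and {\rm (T)}, there is a partition of $\{1,\dots,n\}$ into clusters satisfying $0 < g \le 1$,
\begin{gather}
\varepsilon \le ng, \qquad \varepsilon^sDg^{1-h_p} \le \eta, \qquad Dg^{1-p} \lesssim \eta^{1-\Theta}, \label{eq:C1}\\
\norm{(A - \overline{\zeta}I)^m\Pi} \lesssim Dg^{m+1-p}, \quad m = 0,\dots,p-1. \label{eq:C2}
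\end{gather}
\end{lemma}
\begin{proof}
Start from a single cluster.
If a cluster $S$ violates the second inequality in (\ref{eq:C1}), then $\varepsilon > 0$.
In this case, join $l,m \in S$ whenever $|\zeta_l - \zeta_m| < \varepsilon/n$, and replace $S$ by the connected components.
There are at least two components, so the process stops after at most $n-1$ steps.

We show by induction that every cluster which occurs has two properties.
First, $\varepsilon \le ng$.
Second, the eigenvalues outside it can be labeled by $p+1,\dots,n$ so that the one labeled $l$ has distance $\gtrsim \eta^{\theta_l}$ from the cluster.
Both hold initially, and the second implies
\begin{equation}\label{eq:C3}
g \gtrsim \eta^{\theta_{p+1}}, \qquad D \lesssim \eta^{-(\theta_{p+1} + \cdots + \theta_n)}.
\end{equation}
Suppose that $S$ is split.
Then (\ref{eq:C3}) and (\ref{eq:rec}) give $\varepsilon^s > \eta g^{h_p-1}/D \gtrsim \eta^{s\theta_p}$.
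A component $S'$ of size $p'$ has diameter at most $\varepsilon$ and gap at least $\min(g,\varepsilon/n) = \varepsilon/n$, which proves the first property.
Keep the old labels, and label $S \setminus S'$ by $p'+1,\dots,p$.
Since $\varepsilon/n \gtrsim \eta^{\theta_p} \ge \eta^{\theta_l}$ for $2 \le l \le p$, the second property follows.
The last inequality in (\ref{eq:C1}) is a consequence of (\ref{eq:C3}) and $(p-1)\theta_{p+1} \le \sum_{l=2}^p\theta_l$.

For (\ref{eq:C2}), integrate $(z - \overline{\zeta})^m(zI - A)^{-1}$ over the boundary of $\bigcup_{l \in S}\itv{\zeta_l}{g/2}$, whose length is at most $\pi pg$.
On this boundary $|z - \overline{\zeta}| \lesssim g$, $|\det(zI - A)| \ge 2^{-n}g^p/D$, and the adjugate of $zI - A$ has norm $\lesssim 1$.
\end{proof}

\section{Enclosures based on the VBD}\label{sec:V}
Section~\ref{sec:VF} states the model, and Section~\ref{sec:VN} derives a property of all enclosures with small radius.
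Sections~\ref{sec:VH} and \ref{sec:VC} give the constructions for the lower and upper bounds, respectively.

\subsection{Formulation}\label{sec:VF}
A VBD of $A$ consists of a nonsingular matrix $W = [W_1,\dots,W_q]$ and $p_j \times p_j$ interval matrices $\itv{J_j}{R_j}$ such that
$$
W^{-1}AW = \diag(P_1,\dots,P_q), \qquad P_j \in \itv{J_j}{R_j}, \qquad J_j = \lh_jI + M_j,
$$
where $\lh_j \in \mathbb{C}$ and $M_j$ is a nilpotent Jordan matrix, possibly zero.
Let $Y_1,\dots,Y_q$ be the block rows of $W^{-1}$, $\Pi_j := W_jY_j$ and $Q_j := P_j - J_j$.
When $j$ is fixed, $w_a$ and $y_b$ denote the columns of $W_j$ and the rows of $Y_j$.
\begin{definition}\label{df:E}
Let $u \in (0,1]$.
An interval matrix $\bm{\Gamma}$ is a {\em $u$-enclosure} for $A$ if there are a VBD of $A$ and interval matrices $\bm{\Gamma}_1,\dots,\bm{\Gamma}_q$ such that
\begin{description}
\item[{\rm (a)}] $\Gamma(P)$ is defined and belongs to $\bm{\Gamma}_j$ for all $P \in \itv{J_j}{R_j}$;
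\item[{\rm (b)}] $\rad\bm{\Gamma}_j \ge u$ whenever $p_j = 1$;
\item[{\rm (c)}] $\sum_jW_jX_jY_j \in \bm{\Gamma}$ for all $X_1 \in \bm{\Gamma}_1,\dots,X_q \in \bm{\Gamma}_q$.
\end{description}
It is {\em normwise} if moreover $\rad\bm{\Gamma}_j = \delta_jE_{p_j}$ with scalars $\delta_j$.
We call $\varrho := \norm{\rad\bm{\Gamma}}$ its radius.
The infima of $\varrho$ over all $u$-enclosures and over the normwise ones are denoted by $\varrho_{\rm E}(A,u)$ and $\varrho_{\rm N}(A,u)$, respectively.
\end{definition}
Condition (a) holds for any perturbation bound whose only information on $P_j$ is $|P_j - J_j| \le R_j$.
Condition (c) is the inclusion property of the final interval product.
It implies
\begin{equation}\label{eq:diff}
\norm{W_j(X - X')Y_j} \le 2\varrho \quad \mbox{for all} \quad X,X' \in \bm{\Gamma}_j.
\end{equation}
In particular, $\rad\bm{\Gamma}_j \ge \delta I$ gives $\varrho \ge \delta\norm{\Pi_j}$.
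Conversely, (c) can always be satisfied with $\rad\bm{\Gamma} = \sum_j|W_j|(\rad\bm{\Gamma}_j)|Y_j|$, and then
\begin{equation}\label{eq:sum}
\varrho \le \sum_j\sum_{a,b}(\rad\bm{\Gamma}_j)_{ab}\norm{w_a}\norm{y_b}.
\end{equation}

Since $\Gamma'(2) = 0.4227\ldots \ne 0$, we can fix a closed disk $\Omega$ with center $2$ and radius at most $1/4$ on which $|\Gamma'(z)/\Gamma'(2) - 1| \le 1/4$.
For $z,z' \in \Omega$, we then have
\begin{equation}\label{eq:inj}
\Gamma(z) - \Gamma(z') = \Gamma'(2)(1 + \tau)(z - z') \quad \mbox{with some} \quad |\tau| \le 1/4,
\end{equation}
so that $\Gamma$ is injective on $\Omega$.
Define
$$
A_0 := 2I + N_n, \qquad \U := \{A : \norm{A - A_0} \le \varepsilon_0\}.
$$
Here $\varepsilon_0 \in (0,1]$ depends only on $n$, and is taken as small as the proofs below require.
In particular, the spectra of all matrices in $\U$ lie in the interior of $\Omega$.

The vectors $(A_0 - 2I)^me_n$, $0 \le m < n$, form the standard basis.
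By continuity, and because a bounded shift of the variable changes $\norm{f}$ by a bounded factor, we may assume
\begin{equation}\label{eq:K}
\norm{f} \lesssim \norm{f(\widetilde{A} - \lambda I)e_n} \quad \mbox{if} \quad \deg f < n, \ \ \lambda \in \Omega, \ \ \norm{\widetilde{A} - A_0} \le 2\varepsilon_0.
\end{equation}

\subsection{A necessary condition for a small radius}\label{sec:VN}
Lemma~\ref{lm:N} shows that no choice of the $\bm{\Gamma}_j$ can compensate for a poor VBD.
\begin{lemma}\label{lm:N}
Let a $u$-enclosure for $A \in \U$ have radius $\varrho \le \varepsilon_0$.
Then, for each $j$, we have $\lh_j \in \Omega$ and $(R_j)_{ab}\norm{w_a}\norm{y_b} \lesssim \varrho$ for all $a,b$.
\end{lemma}
\begin{proof}
Let $G$ be the image of the interior of $\Omega$ under $\Gamma$, and $\chi$ be the inverse function on $G$.
Fix a closed ball $\mathcal{B}$ centered at $\Gamma(A_0)$ whose members have their spectra in $G$.
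The matrix function $\chi$ is analytic near $\mathcal{B}$, and hence Lipschitz continuous on $\mathcal{B}$.
For small $\varepsilon_0$, all matrices within $2\varepsilon_0$ of $\Gamma(A)$ belong to $\mathcal{B}$.

For $P \in \itv{J_j}{R_j}$, let $A_P := A + W_j(P - P_j)Y_j$.
Then $\Gamma(A_P) - \Gamma(A) = W_j(\Gamma(P) - \Gamma(P_j))Y_j$ has norm at most $2\varrho$ by (\ref{eq:diff}), so that $\Gamma(A_P) \in \mathcal{B}$.
By the injectivity on $\Omega$, no eigenvalue of $A_P$ lies on $\partial\Omega$.
Since $\itv{J_j}{R_j}$ is connected and $A_{P_j} = A$, the spectrum of every $A_P$ lies in the interior of $\Omega$.
Therefore $\lh_j \in \Omega$ and $A_P = \chi(\Gamma(A_P))$, which gives $\norm{A_P - A} \lesssim \varrho$.
Apply this to $P = J_j$ and to the matrix obtained from $J_j$ by adding $(R_j)_{ab}$ to its $(a,b)$ entry.
The two matrices $A_P$ differ by $(R_j)_{ab}w_ay_b$.
\end{proof}

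\subsection{Matrices with nested clusters}\label{sec:VH}
We call $d = (d_1,\dots,d_n)$ {\em admissible} if $d_1 = 0$ and $0 < d_k \le d_{k+1}/4$ for $k = 2,\dots,n$, where $d_{n+1} := 1$.
Define
$$
A(d) := A_0 + \ii\diag(d_1,\dots,d_n), \qquad \Delta_k := \prod_{l=k+1}^nd_l, \qquad K_k := \frac{1}{d_{k+1}^{\,k-1}\Delta_k}.
$$
The eigenvalues $\zeta_l = 2 + \ii d_l$ are distinct.
Observe that $K_n = 1$ and
\begin{equation}\label{eq:ratio}
K_{k-1}/K_k = (d_{k+1}/d_k)^{k-1} \ge 1, \quad k = 2,\dots,n.
\end{equation}
\begin{remark}\label{rm:cond}
We have $\norm{A(d) - 2I} \le 5/4$.
The Cauchy formula on $|z-2| = 7/4$ shows that $\Gamma$ is bounded and Lipschitz continuous on $\{X : \norm{X - 2I} \le 3/2\}$, with constants independent of $n$.
Hence the evaluation of $\Gamma(A(d))$ is well conditioned.
\end{remark}
\begin{lemma}\label{lm:H}
Let $d$ be admissible.
In any VBD of $A(d)$, let $P_j$ be the block having the eigenvalue $2$.
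Put $S := \{l : \zeta_l \in \mu(P_j)\}$ and $k := \max S$.
\begin{description}
\item[{\rm (a)}] If $k = 1$, then $\norm{\Pi_j} \ge K_1$.
\item[{\rm (b)}] If $k \ge 2$, then $\norm{\Pi_j} \ge K_k/2$ and $|V(P_j)| \ge d_k^2/2$.
\end{description}
\end{lemma}
\begin{proof}
The matrix $\Pi_j$ is the spectral projector belonging to $S$.
The $(1,n)$ entry of $(zI - A(d))^{-1}$ is $\prod_l(z - \zeta_l)^{-1}$.
Taking residues, we obtain
$$
|(\Pi_j)_{1n}| = \Big|\sum_{l \in S}c_l\Big| = \Big|\sum_{l \notin S}c_l\Big|, \quad \mbox{where} \quad c_l := \prod_{m \ne l}(d_l - d_m)^{-1},
$$
because the sum of all residues is zero.
As $|c_1| = K_1$, this proves (a).

If $S = \{1,\dots,n\}$, then $\norm{\Pi_j} = 1 = K_n$.
Otherwise, let $l_0$ be the least index outside $S$, so that $2 \le l_0 \le k+1$.
For $2 \le l < n$,
$$
\Big|\frac{c_{l+1}}{c_l}\Big| = \prod_{m<l}\frac{d_l - d_m}{d_{l+1} - d_m}\prod_{m=l+2}^n\frac{d_m - d_l}{d_m - d_{l+1}}
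\le 4^{1-l}\prod_{m \ge 1}\frac{1}{1 - 4^{-m}} \le \frac32\,4^{1-l}.
$$
Thus $\sum_{l > l_0}|c_l| \le \frac{3/8}{1 - 3/32}|c_{l_0}| < |c_{l_0}|/2$.
Moreover, $|c_{l_0}| \ge d_{l_0}^{1-l_0}/\Delta_{l_0} = K_{l_0-1} \ge K_k$ by (\ref{eq:ratio}).
This gives the first inequality in (b).
If $\overline{d}$ is the mean of $d_l$ over $S$, then $|V(P_j)| = \sum_{l \in S}(d_l - \overline{d})^2 \ge \overline{d}^2 + (d_k - \overline{d})^2 \ge d_k^2/2$.
\end{proof}

\subsection{A VBD with companion blocks}\label{sec:VC}
For the upper bounds, we put each block into companion form, which is Arnold's normal form for a perturbed Jordan block \cite{Ar}.
\begin{lemma}\label{lm:U}
Let $A \in \U$, and take a partition from Lemma~\ref{lm:C}.
There is a VBD of $A$ with one block for each cluster such that $\norm{R_j} \lesssim \varepsilon^2$ and
$$
\norm{w_a} \lesssim Dg^{1-a}, \qquad \norm{y_b} \lesssim 1, \qquad |\Gamma(P) - \Gamma(J_j)|_{ab} \lesssim \varepsilon^{\max(2,a)}
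$$
for all $P \in \itv{J_j}{R_j}$ and $1 \le a,b \le p$.
Here $p$, $\varepsilon$, $g$ and $D$ belong to the $j$-th cluster.
\end{lemma}
\begin{proof}
For a cluster $S$, let $\lh_j := \overline{\zeta}$, $B := A - \lh_jI$, and
$$
\phi(z) := \prod_{l \in S}(z - \zeta_l + \lh_j) = z^p + \sum_{a=1}^p\phi_az^{p-a}.
$$
Then $\phi_1 = 0$, $|\phi_a| \lesssim \varepsilon^a$ and $\phi(B)\Pi = 0$.
Define $w_a := B^{p-a}\Pi e_n$.
The bound for $w_a$ is (\ref{eq:C2}).

By (\ref{eq:K}), every $x \in \mathbb{C}^n$ can be written as $f(B)e_n$ with $\deg f < n$ and $\norm{f} \lesssim \norm{x}$.
If $f_0$ is the remainder of $f$ modulo $\phi$, then $\Pi x = f_0(B)\Pi e_n$.
Hence $w_1,\dots,w_p$ is a basis of the range of $\Pi$, and $y_bx$ is the coefficient of $z^{p-b}$ in $f_0$.
Since $\phi$ is monic with bounded coefficients, $\norm{f_0} \lesssim \norm{f}$, and so $\norm{y_b} \lesssim 1$.

We have $Bw_a = w_{a-1}$ for $a \ge 2$ and $Bw_1 = -\sum_a\phi_aw_a$.
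Thus we can take $M_j := N_p$ and $R_j := |Q_j|$, where the first column of $Q_j$ is $-(\phi_1,\dots,\phi_p)^T$ and the other columns vanish.
As $\varepsilon_0 \to 0$, all $P \in \itv{J_j}{R_j}$ tend uniformly to $2I + N_p$.
For small $\varepsilon_0$, their spectra therefore lie inside $\Omega$, their resolvents are uniformly bounded on $\partial\Omega$, and
$$
\Gamma(P) - \Gamma(J_j) = \frac{1}{2\pi\ii}\oint_{\partial\Omega}\Gamma(z)(zI - J_j)^{-1}(P - J_j)(zI - P)^{-1}dz.
$$
Because $(zI - J_j)^{-1}$ is upper triangular, row $a$ of the integrand involves only rows $a,\dots,p$ of $P - J_j$.
These rows have norm $\lesssim \varepsilon^{\max(2,a)}$.
\end{proof}

\section{Enclosures with normwise bounds}\label{sec:N}
Section~\ref{sec:NO} determines the optimal radius.
Section~\ref{sec:NM} treats the algorithms in \cite{M20}, and Section~\ref{sec:NT} admits more general midpoints.

\subsection{The optimal radius}\label{sec:NO}
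\begin{theorem}\label{th:N}
For all sufficiently small $u$, $\displaystyle\sup_{A \in \U}\varrho_{\rm N}(A,u) \asymp u^{1/\beta_n}$.
\end{theorem}
\begin{proof}
We use the case (N) and $\eta := u^{1/\beta_n}$.

For the upper bound, take the VBD in Lemma~\ref{lm:U} and $\bm{\Gamma}_j := \itv{\Gamma(J_j)}{(C\varepsilon^2 + u)E_p}$, where $C \lesssim 1$ is large enough for Definition~\ref{df:E} (a).
By (\ref{eq:C1}), each block contributes $\lesssim (\varepsilon^2 + u)Dg^{1-p} \lesssim \eta + u\eta^{1-\beta_n} = 2\eta$ to (\ref{eq:sum}).

For the lower bound, let $d_k := \eta^{\theta_k}$ for $k = 2,\dots,n$.
For small $u$, Lemma~\ref{lm:R} shows that $d$ is admissible and $A(d) \in \U$.
The recurrence (\ref{eq:rec}) says that
\begin{equation}\label{eq:bal}
uK_1 = K_2d_2^2 = \cdots = K_nd_n^2 = \eta.
\end{equation}
Consider any normwise $u$-enclosure for $A(d)$.
We may assume $\varrho \le \varepsilon_0$.
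Let $j$, $S$ and $k$ be as in Lemma~\ref{lm:H}.
If $k = 1$, then $\varrho \ge u\norm{\Pi_j} \ge \eta$.

Suppose $k \ge 2$.
From (\ref{eq:inj}), we have
$$
V(\Gamma(P_j)) = -\frac{\Gamma'(2)^2}{p_j}\sum_{l,m \in S,\ l<m}(1 + \tau_{lm})^2(d_l - d_m)^2, \qquad |\tau_{lm}| \le 1/4.
$$
Since ${\rm Re}((1 + \tau_{lm})^2) \ge 7/16$ and $1,k \in S$, it follows that $|V(\Gamma(P_j))| \gtrsim d_k^2$.
Lemma~\ref{lm:N} gives $\lh_j \in \Omega$, so that $\Gamma(J_j) - \Gamma(\lh_j)I$ is nilpotent with norm $\lesssim 1$.
Both $\Gamma(P_j)$ and $\Gamma(J_j)$ lie in $\bm{\Gamma}_j$, and hence their difference has norm at most $2n\delta_j$.
Lemma~\ref{lm:V} now yields $d_k^2 \lesssim \delta_j + \delta_j^2$, and so $\delta_j \gtrsim d_k^2$.
Therefore $\varrho \ge \delta_j\norm{\Pi_j} \gtrsim K_kd_k^2 = \eta$.
\end{proof}
\begin{remark}
For the blocks in Lemma~\ref{lm:U}, the bound in \cite[Corollary~5.3]{M20} is $\lesssim \norm{R_j} \lesssim \varepsilon^2$, so it can be used in the upper bound.
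No other normwise perturbation bound gives a better exponent.
\end{remark}

\subsection{An explicit lower bound for Miyajima's algorithms}\label{sec:NM}
Because of the ARs, the block radii in \cite[Algorithms~4.9 and 5.6]{M20} need not be multiples of $E_{p_j}$.
We therefore recall from \cite[Sections~4.3, 4.4, 5.3 and 5.4]{M20} how these algorithms treat a block with $p_j \ge 2$.
Let $v_\nu := \norm{M_j + R_j}_\nu$ for $\nu = 1,\infty$.
The argument is shifted by an integer $m$.
Either $m = 0$, or $x := {\rm Re}(\lh_j) + m$ satisfies $x - v_\infty \in [1,2)$.
Provided $x > v_\nu$, the perturbation bound is the smaller of
$$
\delta_\nu := \norm{R_j}_\nu\big(\Gamma'(x + v_\nu) + \omega(x + v_\nu) + \omega(x - v_\nu)\big), \quad \nu = 1,\infty,
$$
where $\omega(t) := t^{-2} - (t+1)^{-2} + (\cosh(1) - 1)(t+2)^{-2}$.
Denote it by $\delta$.
When $m \ge 0$, the computed $\bm{\Gamma}_j$ contains
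\begin{equation}\label{eq:AR}
\Big(\prod_{l=0}^{m-1}(P_j + lI)\Big)^{-1}X \quad \mbox{for all} \quad X \in \itv{\Gamma(J_j + mI)}{\delta E_{p_j}}.
\end{equation}
The output satisfies Definition~\ref{df:E} (c).
\begin{theorem}\label{th:M}
Let $d$ be admissible.
Apply either algorithm to $A(d)$, with any VBD and with scalar enclosures of radius at least $u$.
If it returns an enclosure, then the radius satisfies
$$
\varrho \ge \min\Big(uK_1,\ \frac{1}{35n}\min_{2 \le k \le n}K_kd_k^2\Big).
$$
In particular, for $u \le 16^{-\beta_n}$, the choice in (\ref{eq:bal}) gives $\varrho \ge u^{1/\beta_n}/(35n)$.
\end{theorem}
\begin{proof}
Write $A := A(d)$, and let $j$ and $k$ be as in Lemma~\ref{lm:H}.
If $k = 1$, then $\varrho \ge uK_1$.
Suppose $k \ge 2$.
The disk $\itv{\lh_j}{v_\nu}$ contains $\mu(P_j)$, and hence two distinct points with real part $2$.
Therefore
\begin{equation}\label{eq:m}
x - v_\nu < m + 2 < x + v_\nu, \quad \nu = 1,\infty.
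\end{equation}
If $m \ne 0$, then $x - v_\infty \ge 1$, so (\ref{eq:m}) excludes $m < 0$.

Let $\nu$ attain $\delta = \delta_\nu$, and $r := \norm{R_j}_\nu$.
On $(0,\infty)$, the function $\Gamma'$ increases, and $\omega$ is positive and decreases.
Thus (\ref{eq:m}) gives
$$
\delta \ge r\big(\Gamma'(m+2) + \omega(m+2)\big) \ge 0.59\,(m+1)!\,r.
$$
Here we used $\Gamma'(2) + \omega(2) = 0.595\ldots$ for $m = 0$, and $\Gamma'(m+2)/\Gamma(m+2) \ge \Gamma'(3)/\Gamma(3) > 0.9$ for $m \ge 1$.
Next,
$$
\norm{A + lI} \le 1 + \sqrt{(l+2)^2 + 1/16} \le (l+3)\Big(1 + \frac{1}{32(l+2)(l+3)}\Big),
$$
so that $F := \prod_{l=0}^{m-1}(A + lI)$ satisfies $\norm{F} \le e^{1/64}(m+2)!/2$.
Taking $X = \Gamma(J_j + mI) \pm \delta I$ in (\ref{eq:AR}) and using (\ref{eq:diff}), we obtain
$$
\varrho \ge \delta\norm{F^{-1}\Pi_j} \ge \frac{\delta\norm{\Pi_j}}{\norm{F}} \ge \frac{1.16\,r\norm{\Pi_j}}{m+2}.
$$
If $m \ge 1$, then $m + 2 < x + v_\infty < 2 + 2v_\infty \le 4 + 2nr$.
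The resulting inequality $m + 2 \le 4 + 2nr$ also holds for $m = 0$.
Lemmas~\ref{lm:V} and \ref{lm:H} give $d_k^2/2 \le 2nr(1+r)$, which implies $r \ge d_k^2/(5n)$.
Since $r/(4 + 2nr)$ increases with $r$ and $d_k \le 1/4$,
$$
\varrho \ge 1.16\cdot\frac{K_k}{2}\cdot\frac{d_k^2}{(20 + 1/8)n} \ge \frac{K_kd_k^2}{35n}.
$$
Finally, the choice in (\ref{eq:bal}) is admissible for $\eta \le 1/16$ by Lemma~\ref{lm:R}.
\end{proof}

The hard matrices can be chosen to have very short floating point representations.
\begin{corollary}\label{cr:M}
Let $L \ge 4$ be an integer.
Define $d_k := 2^{-t_k}$ for $k = n,\dots,2$ successively by $t_k := \lfloor(L + \log_2K_k)/2\rfloor$.
Then $d$ is admissible, and each $t_k$ has $\mathcal{O}(n\log n + \log L)$ bits.
In the setting of Theorem~\ref{th:M}, a radius $\varrho < 2^{-L}/(35n)$ requires $u < 2^{-(L-1)\beta_n}$.
\end{corollary}
\begin{proof}
With $t_{n+1} := 0$, the integer $\log_2K_k = (k-1)t_{k+1} + \sum_{l>k}t_l$ involves only previously defined values.
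We have $t_n \ge 2$.
If $k \ge 3$ and $t_k - t_{k+1} \ge 2$, then $\log_2K_{k-1} - \log_2K_k = (k-1)(t_k - t_{k+1}) \ge 4$, and so $t_{k-1} - t_k \ge 2$.
Hence $d$ is admissible.
Comparison of $L - 1 + \log_2K_k \le 2t_k \le L + \log_2K_k$ with (\ref{eq:rec}) in the case (N) shows $(L-1)\theta_k \le t_k \le L\theta_k \le L\beta_n$.
Consequently $K_kd_k^2 \ge 2^{-L}$ for $k \ge 2$, and $\log_2K_1 \ge (L-1)(\beta_n - 1)$.
Theorem~\ref{th:M} completes the proof.
\end{proof}
\begin{remark}
Exact arithmetic does not remove this cost.
Applied with parameter $a \ge 3$ to an interval containing $2$, the Spouge-based routine in \cite[Section~3]{M20} uses $\lceil a\rceil$ terms.
In the notation there, its truncation bound alone gives a radius of at least $K(2)\xi_0(2) = \sqrt{a(a+1)/(e\pi)}\,(2\pi e)^{-a} > (2\pi e)^{-a}$.
A scalar radius below $2^{-(L-1)\beta_n}$ thus needs more than $(L-1)\beta_n/\log_2(2\pi e)$ terms.
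\end{remark}

\subsection{General nilpotent midpoints}\label{sec:NT}
One may try to replace the Jordan matrix $M_j$ by the strictly upper triangular part of a Schur form.
Let $\varrho_{\rm T}(A,u)$ be defined like $\varrho_{\rm N}(A,u)$, except that $M_j$ may be any nilpotent matrix with $\norm{M_j} \le 4n$.
The exponent is then still factorial, and we can bound it also far from $A_0$.
\begin{theorem}\label{th:T}
Let $\mathcal{K} := \{A : \norm{A} \le 4,\ \mu(A) \subseteq \itv{2}{1/2}\}$.
For all sufficiently small $u$,
$$
u^{1/\beta_n} \lesssim \sup_{A \in \mathcal{K}}\varrho_{\rm T}(A,u) \lesssim u^{1/\lfloor e(n-1)!\rfloor}.
$$
\end{theorem}
\begin{proof}
Lemmas~\ref{lm:N} and \ref{lm:H}, and the lower bound in Theorem~\ref{th:N}, use no property of $M_j$ other than nilpotency and $\norm{M_j} \lesssim 1$.
As $\U \subseteq \mathcal{K}$, the first inequality follows.

For the second, apply Lemma~\ref{lm:C} in the case (T) with $\eta := u^{1/\Theta}$.
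For each cluster, let $W_j$ be an orthonormal basis of the range of $\Pi$ in which $P_j$ is upper triangular.
Then $Y_j = W_j^*\Pi$, and (\ref{eq:C2}) gives $\norm{w_a}\norm{y_b} \lesssim Dg^{1-p}$.
Let $\lh_j := \overline{\zeta}$, let $M_j$ be the strictly upper triangular part of $P_j$, and $R_j := |Q_j| \le \varepsilon I$.
We have $\norm{M_j} \le \sqrt{n}\norm{A}_F \le 4n$.
The matrices in $\itv{J_j}{R_j}$ are bounded and triangular, with spectra in $\itv{2}{3/2}$.
The Cauchy formula on $|z - 2| = 7/4$ therefore allows $\delta_j = C\varepsilon + u$ with $C \lesssim 1$.
By (\ref{eq:C1}), each block contributes $\lesssim (\varepsilon + u)Dg^{1-p} \lesssim \eta$ to (\ref{eq:sum}).
\end{proof}

\section{Enclosures with arbitrary bounds}\label{sec:E}
We return to Jordan midpoints and drop the normwise restriction.
This admits even the smallest interval matrix containing the range of $\Gamma$ over $\itv{J_j}{R_j}$.
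The exponent improves from factorial to exponential, and no further.
\begin{theorem}\label{th:E}
For all sufficiently small $u$, $\displaystyle\sup_{A \in \U}\varrho_{\rm E}(A,u) \asymp u^{1/\alpha_n}$.
\end{theorem}
\begin{proof}
We use the case (E) and $\eta := u^{1/\alpha_n}$.

For the upper bound, take the VBD in Lemma~\ref{lm:U}.
Let $\bm{\Gamma}_j$ have midpoint $\Gamma(J_j)$ and $(\rad\bm{\Gamma}_j)_{ab} := C\varepsilon^{\max(2,a)} + u$, where $C \lesssim 1$ is large enough.
Since $\varepsilon \le ng$ and $g \le 1$, we have $\varepsilon^{\max(2,a)}g^{1-a} \lesssim \varepsilon^2/g$.
Each block thus contributes $\lesssim \varepsilon^2D/g + uDg^{1-p}$ to (\ref{eq:sum}).
The first term vanishes when $p = 1$, and $h_p = 2$ otherwise.
Hence (\ref{eq:C1}) gives $\varrho \lesssim \eta + u\eta^{1-\alpha_n} = 2\eta$.

For the lower bound, let $d_k := \eta^{\theta_k}$ for $k = 2,\dots,n$.
For small $u$, $d$ is admissible and $A := A(d) \in \U$.
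Now (\ref{eq:rec}) says that
\begin{equation}\label{eq:balE}
uK_1 = \eta, \qquad \frac{d_k^2}{d_{k+1}\Delta_k} = \eta, \quad k = 2,\dots,n.
\end{equation}
Consider any $u$-enclosure for $A$.
We may assume that $\varrho$ is below a small constant depending only on $n$.
Let $j$, $S$ and $k$ be as in Lemma~\ref{lm:H}, and $p := p_j$.
If $k = 1$, then $\varrho \ge uK_1 = \eta$.
We assume $k \ge 2$, so that $2 \le p \le k$, and proceed in three steps.

{\em Step 1: bounds for $R_j$.}
Define $\widetilde{A} := A - W_jQ_jY_j$ and $B := \widetilde{A} - \lh_jI$.
Lemma~\ref{lm:N} gives $\lh_j \in \Omega$ and $\norm{\widetilde{A} - A} \lesssim \varrho$.
Hence $\norm{B} \lesssim 1$, and (\ref{eq:K}) is applicable.
Let $z_l := \zeta_l - \lh_j$ and $\psi(z) := \prod_{l \notin S}(z - z_l)$.
The $j$-th diagonal block of $W^{-1}BW$ is $M_j$, and $\psi$ annihilates the other blocks.
Therefore, for every polynomial $f$,
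\begin{equation}\label{eq:f}
f(B)\psi(B) = W_jf(M_j)\psi(M_j)Y_j.
\end{equation}

Take $f(z) = z^{p-1}$.
Then $f\psi$ is monic of degree $n-1$, and the right side of (\ref{eq:f}) is $\psi(0)W_jM_j^{p-1}Y_j$.
By (\ref{eq:K}), this matrix has norm $\gtrsim 1$.
It follows that $\psi(0) \ne 0$, $M_j = N_p$, and
$$
|\psi(0)|\,\norm{w_1}\norm{y_p} \gtrsim 1.
$$
Take next $f(z) = z^{p-2}(1 + \sigma z)$, where $\sigma := \sum_{l \notin S}1/z_l = -\psi'(0)/\psi(0)$.
Then $f\psi \equiv \psi(0)z^{p-2}$ modulo $z^p$, $\deg(f\psi) < n$, and the coefficient of $z^{n-1}$ in $f\psi$ is $\sigma$.
From (\ref{eq:f}) and (\ref{eq:K}), we obtain
$$
|\psi(0)|\,\norm{w_1y_{p-1} + w_2y_p} \gtrsim |\sigma|.
$$
The relations $Bw_{a+1} = w_a$ and $y_aB = y_{a+1}$ give $\norm{w_a} \lesssim \norm{w_{a+1}}$ and $\norm{y_{a+1}} \lesssim \norm{y_a}$ for $a < p$.
Consequently $|\psi(0)|\norm{w_a}\norm{y_b} \gtrsim 1$ for all $a,b$, and $|\psi(0)|\norm{w_{a+1}}\norm{y_a} \gtrsim |\sigma|$ for $a < p$.
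Lemma~\ref{lm:N} now yields
\begin{equation}\label{eq:R}
\norm{R_j} \lesssim \varrho|\psi(0)|, \qquad |\sigma|T \lesssim \varrho|\psi(0)|, \quad \mbox{where} \quad T := \sum_{a=1}^{p-1}(R_j)_{a+1,a}.
\end{equation}

{\em Step 2: location of $\lh_j$.}
The mean of $\mu(P_j)$ is $\overline{\zeta} = 2 + \ii\overline{d}$ with $0 \le \overline{d} \le d_k$.
Since all $|z_l| \le 1$, (\ref{eq:R}) gives
$$
|\lh_j - \overline{\zeta}| = |\tr Q_j|/p \lesssim \varrho|\psi(0)| \le \varrho|z_l| \quad \mbox{for each} \quad l \notin S.
$$
As $\varrho$ is small, $\ii(d_l - \overline{d}) = (1 + \tau_l)z_l$ with $|\tau_l| \le 1/2$.
Thus $|z_l| \le 2d_l$ for $l > k$, and $|z_l| \le 2d_k$ for the $k-p$ indices $l < k$ outside $S$.
Hence
\begin{equation}\label{eq:psi}
|\psi(0)| \lesssim d_k^{\,k-p}\Delta_k.
\end{equation}
If $p = k < n$, then $d_l > \overline{d}$ for all $l \notin S$, and so
\begin{equation}\label{eq:sigma}
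|\sigma| \ge {\rm Re}\sum_{l>k}\frac{1 + \tau_l}{d_l - \overline{d}} \ge \frac{1}{2d_{k+1}}.
\end{equation}

{\em Step 3: conclusion.}
We have $|\tr(N_pQ_j)| \le T$.
Lemmas~\ref{lm:V} and \ref{lm:H} therefore give $d_k^2 \lesssim T + \norm{R_j}^2$, so that $\norm{R_j} \gtrsim d_k$ or $T \gtrsim d_k^2$.
Note that $d_k/\Delta_k \ge \eta$ by (\ref{eq:balE}).
If $\norm{R_j} \gtrsim d_k$, then (\ref{eq:R}) and (\ref{eq:psi}) give $\varrho \gtrsim d_k/\Delta_k \ge \eta$.
If $T \gtrsim d_k^2$, then also $\norm{R_j} \gtrsim d_k^2$, and there are three cases.
\begin{itemize}
\item If $p < k$, then (\ref{eq:R}) and (\ref{eq:psi}) give $\varrho \gtrsim d_k^2/(d_k\Delta_k) \ge \eta$.
\item If $p = k = n$, then $\psi = 1$ and $\varrho \gtrsim d_n^2 = \eta$.
\item If $p = k < n$, then (\ref{eq:R}) to (\ref{eq:sigma}) give $\varrho \gtrsim d_k^2/(d_{k+1}\Delta_k) = \eta$.
\end{itemize}
Thus $\varrho \gtrsim \eta$ always holds.
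\end{proof}

\section{Examples}\label{sec:X}
The numbers in this section follow from the formulas above.
They are not results of experiments.
Table~\ref{tb:exp} lists the exponents.
They agree for $n \le 3$, so entrywise bounds first improve the worst-case order at $n = 4$.
\begin{table}[h]
\centering
\caption{The exponents in (\ref{eq:ab}).}\label{tb:exp}
\begin{tabular}{l|llllllll}
\hline
$n$ & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 10 \\
\hline
$\beta_n$ & 1.5 & 2.5 & 4.75 & 10.5 & 27.25 & 82.75 & 290.625 & 5236.75 \\
$\alpha_n$ & 1.5 & 2.5 & 4.25 & 7.25 & 12.375 & 21.125 & 36.0625 & 105.09375 \\
\hline
\end{tabular}
\end{table}

\subsection*{Example 1}
For $n = 2$, the hard matrix has eigenvalue gap $u^{1/3}$, and the optimal radius has order $u^{2/3}$.
For $u = 2^{-53}$, this gap is about $2^{-18}$.
The similar $2 \times 2$ test in \cite[Example~2]{M20} uses the gap $1$ and gaps of at most $2^{-26}$, so it does not sample this range.

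\subsection*{Example 2}
For $n = 8$ and $L = 4$, Corollary~\ref{cr:M} produces
$$
A = 2I + N_8 + \ii\diag(0,\ 2^{-498},\ 2^{-342},\ 2^{-186},\ 2^{-82},\ 2^{-30},\ 2^{-9},\ 2^{-2}),
$$
which is stored exactly in IEEE double precision.
The values of $\log_2K_k$ for $k = 1,\dots,8$ are
$$
1149, \quad 993, \quad 681, \quad 369, \quad 161, \quad 56, \quad 14, \quad 0.
$$
Thus $K_kd_k^2 \ge 2^{-4}$ for $k \ge 2$, and Theorem~\ref{th:M} gives $\varrho \ge \min(2^{1149}u,\ 1/4480)$.
Whenever $u \ge 2^{-1161}$, both algorithms in \cite{M20} either fail or return a radius larger than $2 \times 10^{-4}$, whichever VBD they use.

\section{Concluding remarks}\label{sec:C}
Near the Jordan block $A_0$, the optimal worst-case radius of enclosures based on the VBD has order $u^{1/\beta_n}$ with normwise bounds and $u^{1/\alpha_n}$ with arbitrary bounds.
The proofs of Theorems~\ref{th:N} and \ref{th:E} need only that the function is analytic near $2$ and has nonzero derivative there.
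These theorems thus hold also for $e^A$, $\sin A$ and $\cos A$, the further applications suggested in \cite[Section~7]{M20}.

The loss is caused by requiring the midpoint of each block to have a single eigenvalue.
For the matrices $A(d)$, for example, the Taylor series at $2$ converges geometrically and $\sum_m\norm{(A(d) - 2I)^m} \lesssim 1$.
Enclosing its coefficients with radius $u$ and evaluating it at $A(d)$ itself gives radius $\lesssim u$ when the other operations are exact.
A uniformly accurate version of the framework must therefore leave Definition~\ref{df:E}, for instance by keeping the distinct eigenvalues of a cluster in the midpoint.

For Jordan midpoints, we have proved upper bounds only on $\U$.
Whether matrices close to derogatory ones force exponents larger than $\beta_n$ and $\alpha_n$ remains open.

\end{document}
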